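\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\MWUA}{\textsf{MWUA}}
\newcommand{\Local}{\textsf{Local}}
\newcommand{\Sample}{\textsf{Sample}}

\title{Online $k$-means Clustering with Horizon-Free Approximate Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online $k$-means clustering a learner commits to $k$ centres, sees a point, and pays its squared distance to the nearest centre. Let $\opt$ be the loss of the best fixed centres over $T$ rounds. For data in $[0,1]^d$, Cohen-Addad, Guedj, Kanade and Rom obtained expected loss $(1+\eps)\opt+\tilde O(k\sqrt{d^3T})$ in time exponential in $kd$. We show that the additive term need not depend on $T$ at all, and that the runtime can be linear in $d$. For data in a region of diameter $\Delta$, our algorithm has expected loss $(1+\eps)\opt+\Delta^2\,\tilde O(k/\eps)$ and runtime $Td\cdot 2^{\tilde O(k/\eps)}$. The additive term is optimal up to logarithmic factors in $k/\eps$ once $d\ge\log_2k$. In every fixed dimension $d\ge3$ we determine the best possible additive term up to a constant: it is $\Theta(k^{1-2/d}/\eps)$. The algorithm combines a learner that works near a given solution with a tree of multiplicative weights algorithms that searches for such a solution.
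\end{abstract}

\section{Introduction}

A clustering is often used on data that arrive after it was computed. The online version of $k$-means models this without distributional assumptions. In round $t$ the learner announces a set $C_t$ of $k$ centres, then receives $x_t\in\R^d$ and pays $\ell(C_t,x_t)=\min_{c\in C_t}\|x_t-c\|^2$. Its total loss $L_T$ is compared with the loss $\opt$ of the best $k$ centres for the whole stream.

Cohen-Addad, Guedj, Kanade and Rom~\cite{CGKR} showed that making the regret $L_T-\opt$ small is as hard as solving the offline problem to high accuracy. They therefore proposed to bound the \emph{$(1+\eps)$-regret}
\[
\sum_{t=1}^T\ell(C_t,x_t)-(1+\eps)\min_{|C|=k}\sum_{t=1}^T\ell(C,x_t).
\]
For data in $[0,1]^d$, their main theorem gives expected $(1+\eps)$-regret and runtime
\begin{equation}\label{eq:old}
O\Big(k\sqrt{d^3T}\,\log\frac{kT^3\sqrt d}{\eps^2}\Big)
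\qquad\text{and}\qquad
T\cdot O\big(\sqrt d\,k^2\eps^{-2}\log T\big)^{k(d+O(1))}.
\end{equation}
Some dependence on $T$ may look unavoidable, since a longer stream requires the centres to be located more precisely, and clusters can separate at any of $\log T$ scales. We show that it can be removed from both the approximate regret and the amortized time per round.

\subsection{Our Contributions}

Let $\Delta$ be the diameter of the region containing the data, so $\Delta^2=d$ for the unit box.
\begin{itemize}
\item[-] Our main result (Theorem~\ref{thm:main}) is an algorithm with expected $(1+\eps)$-regret $O\big(\Delta^2\frac k\eps\log\frac k\eps\log^2\frac1\eps\big)$ and runtime $Td\cdot2^{\tilde O(k/\eps)}$. It does not need to know $T$. Up to logarithms, the exponent is that of the offline approximation scheme in~\cite{FMS}.
\item[-] For the unit box in low dimension we give a variant with runtime $T\cdot(dk/\eps)^{O(kd)}$ (Theorem~\ref{thm:low}). Its expected $(1+\eps)$-regret is $O(1/\eps)$ on the line, $O(\log^2(2k)/\eps)$ in the plane, and $O(d^2k^{1-2/d}/\eps)$ for $d\ge3$.
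\item[-] On the unit box every algorithm has $(1+\eps)$-regret $\Omega(dk^{1-2/d}/\eps)$ (Theorem~\ref{thm:lower}). Our upper bounds match this up to a constant for each fixed $d\ge3$, and up to a factor polylogarithmic in $k/\eps$ uniformly over all $d\ge2$.
\end{itemize}

\subsection{Related Work}

Besides~\cite{CGKR}, the closest work is that of Gogate, Lu, Woodruff and Zhou~\cite{GLWZ}, who remove $d$ from the exponent by a random projection. On the unit ball, their Theorem~3.1 gives expected loss
\[
(1+O(\eps))\opt+O(\eps T)+O(\sqrt{T\log N})+O(k\log T)
\]
while updating $N=2^{\tilde O(k/\eps^2)}$ experts per round. For fixed $\eps$ this bound on the approximate regret is linear in $T$. We replace the three additive terms by $\tilde O(k/\eps)$ and lower the exponent to $\tilde O(k/\eps)$. Two features of our local learner already appear in their paper. Their experts route points by one set of sites and play a different, moving set of centres. For low-rank approximation, they also run a convex learner inside each small cell of a discretization.

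Dong and Yoshida~\cite{DY} obtain $(1+\eps)$-regret polynomial in $k$, $1/\eps$ and $\log T$ when the stream is randomly ordered, and Sakaue and Yoshida~\cite{SY} derive small-loss bounds in that model. Our results hold for every order.

Bubeck, Rabani and Sellke~\cite{BRS} study ordinary regret for a learner that plays $k$ actions against convex losses. Their bounds, which include a dimension-free one in a special case, grow as $\sqrt T$.

We use several known tools. Running exponential weights at each node of a tree of covers is the algorithmic chaining of Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz~\cite{CGGG}. Approaching an unknown centre by moving towards badly served points is an offline technique of B\u{a}doiu, Har-Peled and Indyk~\cite{BHI} and of Shyamalkumar and Varadarajan~\cite{SV}. Its $1/\sqrt i$ convergence is that of the Frank--Wolfe method~\cite{Cl}. Our sampling step is sensitivity sampling~\cite{LS}, and the lower bound follows the approach of Bartlett, Linder and Lugosi~\cite{BLL}.

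\section{Basic Results}\label{sec:basic}

\subsection{Preliminaries and Notation}

The stream lies in a closed convex set $K\subseteq\R^d$ of diameter at most $\Delta$. It is fixed in advance, and expectations are over the learner's randomness. The learner knows $\Delta$ and one point $o\in K$. We write $\dist(x,C)=\sqrt{\ell(C,x)}$ and $\ell(C,X)=\sum_{x\in X}\ell(C,x)$, and $B(y,r)$ is the closed Euclidean ball. Centres may coincide. We fix an optimal solution $C^*=(c_1^*,\dots,c_k^*)$, which can be taken in $K^k$. Runtime counts operations on real numbers, including exponentials and random draws. The notation $\tilde O(f)$ hides factors polylogarithmic in $f$, in $k$ and in $1/\eps$.

In the lemmas we scale so that $\Delta=1$ and assume that $\eps$ is below a small absolute constant. We prove guarantees with factor $1+O(\eps)$, where all hidden constants are absolute. The upper bound theorems follow on dividing $\eps$ by a constant. Proofs for this section are in Appendix~\ref{app:basic}.

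\subsection{Moving a Centre Towards a Point}

Call $x$ a \emph{witness} for the pair $(z,c)$ if $\|x-c\|^2<(1-\eps)\|x-z\|^2$, that is, if $c$ serves $x$ noticeably better than $z$ does.

\begin{lemma}\label{lem:witness}
(a) If $x$ is a witness for $(z,c)$, then $\frac\eps2\|x-z\|\le\|z-c\|\le2\|x-z\|$, and for every $\gamma\in[\eps,1]$,
\[
\|(1-\gamma)z+\gamma x-c\|^2\le(1-\gamma)\|z-c\|^2+\gamma(\gamma-\eps)\|x-z\|^2 .
\]
(b) Otherwise, $\|x-z\|\le(1+\eps)\|x-c\|$ and $\|z-c\|\le3\|x-c\|$.
\end{lemma}

Moving towards every point is online gradient descent, which has the following standard guarantee.

\begin{lemma}\label{lem:ogd}
Let $F$ be closed and convex, and let $c_{i+1}$ be the projection of $(1-\eps)c_i+\eps x_i$ onto $F$. For every $w\in F$,
\[
(1-\eps)\sum_i\|x_i-c_i\|^2\le\sum_i\|x_i-w\|^2+\|c_1-w\|^2/\eps .
\]
\end{lemma}

\subsection{\MWUA{} on a Tree}

Consider a rooted tree whose leaves all have depth $J$. Each leaf $e$ is an expert. In round $t$ it proposes a distribution over solutions, whose mean loss we denote by $\lambda_t(e)$. Each internal node $v$ runs the Multiplicative Weights Update Algorithm (\MWUA{}) over its children and proposes the resulting mixture, with mean loss $\lambda_t(v)$. The learner draws its solution from the distribution at the root. These draws never affect the state of our algorithms.

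\begin{lemma}\label{lem:tree}
Suppose each node of depth $j<J$ has at most $N_j$ children, where $N_j\ge2$. Suppose also that in every round the values $\sqrt{\lambda_t(e)}$ of the leaves below it lie in an interval of length $\omega_j>0$. Then the learning rates can be set so that, at all times and for every leaf $e$,
\[
(1-\eps)\sum_t\lambda_t(\mathrm{root})\le\sum_t\lambda_t(e)+\frac2\eps\Big(\sum_{j<J}\omega_j\sqrt{\ln N_j}\Big)^2 .
\]
\end{lemma}

\subsection{Sampling a Costly Point}

One sample can be drawn so that it suits every solution, including solutions the learner does not know.

\begin{lemma}\label{lem:sample}
There is a procedure \Sample{} that returns an element of a given finite multiset $X$ in time $O(kd|X|)$ and has the following property. For every set $W$ of at most $k$ centres with $\ell(W,X)>0$, each $x\in X$ is returned with probability at least $\frac1{200k^2}\cdot\frac{\ell(W,x)}{\ell(W,X)}$.
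\end{lemma}

\subsection{Lower Bound}

The next theorem places no restriction on runtime.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $d\ge1$, $0<\eps\le1/12$ and $T\ge k/\eps^2$. For every online algorithm there is a stream of $T$ points in $[0,1]^d$ on which $\E L_T-(1+\eps)\opt=\Omega(dk^{1-2/d}/\eps)$. For $d\ge\log_2k$ this is $\Omega(\Delta^2k/\eps)$.
\end{theorem}

\section{Approximate Regret Minimization}\label{sec:approx}

The algorithm has three components.
\begin{enumerate}
\item A \emph{local learner} (Section~\ref{sec:local}) is given $k$ points, called anchors, and a radius $r$. It competes with all solutions within distance $r$ of the anchors, at additive cost $(k/\eps)^{O(1)}r^2$.
\item A \emph{net} of the data (Section~\ref{sec:net}) cuts the stream into phases and selects $(k/\eps)^{O(1)}$ points from each.
\item A family of \emph{scripts} (Section~\ref{sec:scripts}) moves the anchors towards net points. Scripts with a long common prefix stay close together, so Lemma~\ref{lem:tree} can choose among them cheaply.
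\end{enumerate}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} At the start of a phase, empty the net and initialize a tree with one leaf for each $k$-tuple of scripts. Each leaf runs a local learner at the anchors of its scripts. In round $t$:
\begin{enumerate}
\item Draw $C_t$ from the distribution at the root, and receive $x_t$.
\item Update all weights and all local learners.
\item Offer $x_t$ to the net. If the net is now full, start a new phase.
\item Otherwise, if the net grew, advance all scripts. Restart the local learner of every leaf in which an anchor moved.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
For every $k,d\ge1$, every $0<\eps\le1/2$ and every stream in $K$, Algorithm~1 satisfies
\[
\E L_T\le(1+\eps)\opt+O\Big(\Delta^2\,\frac k\eps\,\log\frac k\eps\,\log^2\frac1\eps\Big),
\]
and its runtime is
\[
Td\cdot\exp\Big(O\Big(\frac k\eps\log^2\frac k\eps\Big)\Big).
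\]
\end{theorem}

If the stream is known to be short, $T<k/\eps^2$, we can use the larger parameter $\min\{1/2,\sqrt{k/T}\}$ in place of $\eps$. Since $\opt\le\Delta^2T$, the ordinary regret is then $\Delta^2\tilde O(\sqrt{kT}+k)$. So, up to logarithms, the improvement on the regret in~\eqref{eq:old} holds at every horizon.

We describe the components in turn. Proofs are in Appendix~\ref{app:approx}.

\subsection{The Local Learner}\label{sec:local}

The learner $\Local(Y,r)$ takes anchors $Y=(y_1,\dots,y_k)\in K^k$ and a radius $r>0$. Its parameters are
\[
s=\Big\lceil\frac2\eps\ln\frac2{\eps^3}\Big\rceil,\qquad
M=k^2(s+1),\qquad
h=\Big\lceil\frac{200k^2M}{\eps^2}\Big\rceil,
\]
\[
N=(k+h+1)^{k(s+1)},\qquad
\theta=\frac{r^2(k+\ln N)}{\eps^2}.
\]
It keeps a \emph{pool} $P$, initially $\{y_1,\dots,y_k\}$. A \emph{site} is any point obtained from a pool point by at most $s$ moves $z\mapsto(1-\eps)z+\eps p$, each with its own $p\in P$. The rounds are divided into \emph{blocks}, during which the pool is fixed.

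An expert consists of a nonempty $I\subseteq[k]$ and a site $z_a$ for each $a\in I$. It plays centres $c_1,\dots,c_k$, which start the block at $y_1,\dots,y_k$. It routes each arriving $x$ to the index $a(x)\in I$ of the nearest $z_a$, breaking ties by index. For $a=a(x)$ it then replaces $c_a$ by the projection of $(1-\eps)c_a+\eps x$ onto $B(y_a,2r)$.

In each block the learner runs a fresh \MWUA{} over these experts, tuned as in Lemma~\ref{lem:tree} with $J=1$, $N_0=N$ and $\omega_0=4r$. The block ends as soon as the learner's mean losses in it add up to at least $\theta$. The learner then applies \Sample{} to the block and adds the result to $P$. After $h$ blocks, which form an \emph{epoch}, it resets $P$ to $\{y_1,\dots,y_k\}$. Thus $|P|\le k+h$, there are fewer than $(|P|+1)^{s+1}$ sites, and there are at most $N$ experts.

\begin{lemma}\label{lem:local}
There is a number $G=(k/\eps)^{O(1)}$, independent of $Y$, $r$ and $d$, with the following property. For every stream $X$ and every $U=(u_1,\dots,u_k)$ with $u_a\in B(y_a,r)$, the expected loss of $\Local(Y,r)$ is at most
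\[
(1+O(\eps))\,\ell(U,X)+Gr^2 .
\]
Its $a$-th centre always lies in $B(y_a,2r)$, and its amortized time per round is $d\cdot N^{O(1)}$.
\end{lemma}

This lemma is where the dependence on $T$ disappears. Once a site is much closer to $u_a$ than the other centres are, it routes points well enough, and gradient descent supplies all further precision. The pool only has to bring sites to that accuracy, and we show that $M$ useful samples suffice however many scales the data have.

From now on we take $G\ge4k$ and set $r=G^{-1/2}$. Each run of the local learner then has additive cost at most $1$.

\subsection{Nets and Phases}\label{sec:net}

Let $\tau=\eps r$ and $n=\lceil(k/(\eps r))^{10}\rceil$. An arriving point joins the net if it is at distance more than $\tau$ from every current net point. The net points are numbered $p_1,p_2,\dots$ in order of arrival, and the phase is complete when $p_n$ arrives. A centre is within $\tau/2$ of at most one net point. So every complete phase $X$ satisfies
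\begin{equation}\label{eq:phase}
\ell(C^*,X)\ge(n-k)\tau^2/4 .
\end{equation}
This will pay for starting afresh in the next phase.

\subsection{Scripts}\label{sec:scripts}

Define step sizes $\gamma_i$ and squared radii $\beta_i$ by
\[
\beta_0=1,\qquad\gamma_i=\eps+\beta_{i-1}/2,\qquad\beta_i=(1-\gamma_i/2)\beta_{i-1}.
\]
Let $m_j=2^j-1$, let $J$ be the least integer with $\beta_{m_J}\le r^2$, and put $m=m_J$.

\begin{lemma}\label{lem:beta}
We have $\sum_{j\ge0}\sqrt{2^j\beta_{m_j}}=O(\log\frac1\eps)$ and $m=O(\frac1\eps\log\frac1r)$.
\end{lemma}

A \emph{script} is a list of $m$ instructions $(g_i,v_i)\in[n]^2$. It controls one anchor, which starts the phase at $y^{(0)}=o$. Whenever the net grows without completing the phase, the script executes its pending instructions in order, for as long as the net has at least $\max(g_i,v_i)$ points. Instruction $i$ moves the anchor to
\[
y^{(i)}=(1-\gamma_i)y^{(i-1)}+\gamma_ip_{v_i}.
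\]
There is one safeguard. If the move would give $\|y^{(i)}-y^{(i')}\|>2\sqrt{\beta_{i'}}$ for some $0\le i'<i$, it is not made, and the script stops for the rest of the phase.

\begin{lemma}\label{lem:close}
If two scripts share their first $i$ instructions, their anchors are within $4\sqrt{\beta_i}$ of each other in every round.
\end{lemma}

An anchor need not come close to a given centre, because the data seen so far may say little about it. What we can ensure is that an anchor which is not close serves the arriving points nearly as well.

\begin{lemma}\label{lem:track}
For every phase and every $c\in K$ there is a script with the following property. In all but at most $m+1$ rounds $t$ of the phase, its anchor $y$ at the start of the round satisfies
\[
\|y-c\|\le r\qquad\text{or}\qquad\|x_t-y\|\le(1+O(\eps))\|x_t-c\| .
\]
\end{lemma}

\subsection{Approximate Regret Bound}

The tree in Algorithm~1 has depth $J$. A node of depth $j$ specifies the first $m_j$ instructions of each of the $k$ scripts, so it has $N_j=n^{2k2^j}$ children. We use $\omega_j=8\sqrt{\beta_{m_j}}$. By Lemmas~\ref{lem:local} and~\ref{lem:track}, some leaf competes with $C^*$ on the phase at additive cost $O(km)$. By Lemmas~\ref{lem:tree}, \ref{lem:beta} and~\ref{lem:close}, the root competes with that leaf at additive cost $O(\frac k\eps\log n\log^2\frac1\eps)$. In complete phases these costs are absorbed using~\eqref{eq:phase}, so they are paid only once. This gives Theorem~\ref{thm:main}.

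In low dimension, fixed anchors on a grid can replace the scripts and phases.

\begin{theorem}\label{thm:low}
For streams in $[0,1]^d$ and $0<\eps\le1/2$, there is an algorithm with runtime $T\cdot(dk/\eps)^{O(kd)}$ such that
\[
\E L_T-(1+\eps)\opt\le\frac{O(1)}\eps\cdot
\begin{cases}1&d=1,\\ \log^2(2k)&d=2,\\ d^2k^{1-2/d}&d\ge3.\end{cases}
\]
\end{theorem}

\section{Discussion}

Once a factor $1+\eps$ is allowed, the cost of not knowing the stream in advance is bounded independently of its length. On the unit box with $d,k\ge2$ and $\eps\le1/12$, this cost is $dk^{1-2/d}/\eps$ up to logarithmic factors in $k/\eps$.

Several questions remain. Our bounds leave logarithmic gaps in the plane and in high dimension. We have not optimized the constant in the exponent of Theorem~\ref{thm:low}, so for small $d$, small $\eps$ and moderate $T$ the runtime in~\eqref{eq:old} can be lower than ours. The analysis assumes that the stream does not react to the learner's random choices. Finally, the local learner stores its current block, and it would be useful to make the memory independent of $T$ as well.

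\begin{thebibliography}{99}
\bibitem{CGKR} V. Cohen-Addad, B. Guedj, V. Kanade and G. Rom. Online $k$-means clustering. AISTATS, 2021. arXiv:1909.06861.
\bibitem{FMS} D. Feldman, M. Monemizadeh and C. Sohler. A PTAS for $k$-means clustering based on weak coresets. SoCG, 2007.
\bibitem{GLWZ} N. Gogate, A. Lu, D. P. Woodruff and S. Zhou. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216, 2026.
\bibitem{DY} J. Dong and Y. Yoshida. A batch-to-online transformation under random-order model. NeurIPS, 2023.
\bibitem{SY} S. Sakaue and Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.
\bibitem{BRS} S. Bubeck, Y. Rabani and M. Sellke. Online multiserver convex chasing and optimization. arXiv:2004.07346, 2020.
\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
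\bibitem{BHI} M. B\u{a}doiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. STOC, 2002.
\bibitem{SV} N. D. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. SODA, 2007.
\bibitem{Cl} K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. ACM Transactions on Algorithms, 2010.
\bibitem{LS} M. Langberg and L. J. Schulman. Universal $\eps$-approximators for integrals. SODA, 2010.
\bibitem{BLL} P. L. Bartlett, T. Linder and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. IEEE Transactions on Information Theory, 1998.
\bibitem{AV} D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA, 2007.
\end{thebibliography}

\appendix

\section{Proofs of Results from Section~\ref{sec:basic}}\label{app:basic}

\subsection{Moving a Centre}

Both lemmas follow from the identity
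\begin{equation}\label{eq:id}
\|(1-\gamma)z+\gamma x-c\|^2=(1-\gamma)\|z-c\|^2+\gamma\|x-c\|^2-\gamma(1-\gamma)\|x-z\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
For a witness, $\|x-c\|\le(1-\eps/2)\|x-z\|$, and the triangle inequality gives the two bounds on $\|z-c\|$. Substituting the witness inequality into~\eqref{eq:id} gives the rest of (a). Part (b) follows from $(1-\eps)^{-1/2}\le1+\eps$ and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ogd}]
Projection onto $F$ does not increase the distance to $w$. So~\eqref{eq:id} gives
\[
\|c_{i+1}-w\|^2\le\|c_i-w\|^2+\eps\|x_i-w\|^2-\eps(1-\eps)\|x_i-c_i\|^2 .
\]
Sum over $i$ and divide by $\eps$.
\end{proof}

\subsection{\MWUA{} on a Tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Put $H=\sum_{j<J}\omega_j\sqrt{\ln N_j}$, $\alpha_j=\eps\omega_j\sqrt{\ln N_j}/H$ and $\eta_j=\alpha_j/(2\omega_j^2)$. A node $v$ of depth $j$ gives its child $i$ probability $q_t(i)\propto\exp(-\eta_j\sum_{t'<t}\lambda_{t'}(i))$.

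The loss of a child is an average of the losses of leaves below $v$. Hence the values $\sqrt{\lambda_t(i)}$ also lie in an interval of length $\omega_j$. With $\mu=\min_i\lambda_t(i)$ we get $0\le\lambda_t(i)-\mu\le2\omega_j\sqrt{\lambda_t(i)}$. Apply $e^{-u}\le1-u+u^2/2$ to $u=\eta_j(\lambda_t(i)-\mu)\ge0$, and then $\ln y\le y-1$:
\[
\ln\sum_iq_t(i)e^{-\eta_j\lambda_t(i)}\le-\eta_j\lambda_t(v)+2\eta_j^2\omega_j^2\lambda_t(v)=-\eta_j(1-\alpha_j)\lambda_t(v).
\]
The left sides telescope, and their sum is at least $-\eta_j\sum_t\lambda_t(i)-\ln N_j$ for every child $i$. Therefore
\[
(1-\alpha_j)\sum_t\lambda_t(v)\le\sum_t\lambda_t(i)+\frac{2H}\eps\,\omega_j\sqrt{\ln N_j}.
\]
Combine these inequalities along the path to $e$, using $1-\eps\le\prod_j(1-\alpha_j)$.
\end{proof}

\subsection{Sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The $k$-means++ seeding runs in time $O(kd|X|)$. It returns a set $Q$ of at most $k$ centres whose expected loss on $X$ is at most $8(\ln k+2)$ times the optimum~\cite{AV}. So $\rho=\ell(Q,X)/\ell(W,X)$ satisfies $\E\rho+1\le8\ln k+17\le25k$.

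With probability $1/2$, \Sample{} returns a uniform point of a uniformly chosen nonempty cluster of $Q$. Otherwise it returns $x$ with probability proportional to $\ell(Q,x)$. If $\ell(Q,X)=0$ it always takes the first option, and terms containing $\ell(Q,x)$ below are omitted. Let $\pi(x)$ be the probability of returning $x$, given $Q$.

Let $x$ belong to the cluster $X_q$ of $q\in Q$. We have $\ell(W,x)\le2\ell(Q,x)+2\ell(W,q)$, and $\ell(W,q)\le2\ell(Q,x')+2\ell(W,x')$ for each $x'\in X_q$. Averaging over $x'$,
\[
\frac{\ell(W,x)}{\ell(W,X)}\le2\rho\,\frac{\ell(Q,x)}{\ell(Q,X)}+\frac{4(\rho+1)}{|X_q|}\le8k(\rho+1)\pi(x).
\]
The claim follows because $\E[1/(\rho+1)]\ge1/(25k)$ by Jensen's inequality.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma=\sqrt d\,k^{-1/d}/30$ and $q=\lfloor k/2\rfloor$. A ball of radius $3\sigma$ has volume at most $(15\sigma/\sqrt d)^d=2^{-d}/k$. So a maximal $3\sigma$-separated subset of $[0,1/2]^d$ has at least $k$ points. Replace $q$ of them by triples $p,\ p+\sigma e,\ p+2\sigma e$, where $e=(1,\dots,1)/\sqrt d$, and keep $k-2q$ others as singletons. This gives a $\sigma$-separated set $V\subset[0,1]^d$ of $k+q$ points.

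Any $i$ points of $V$ served by one centre cost at least $\frac1i\binom i2\sigma^2=(i-1)\sigma^2/2$. Hence any $k$ centres have loss at least $q\sigma^2/2$ on $V$. Let $\nu=\lfloor(12\eps)^{-2}\rfloor\ge1$, and draw $(k+q)\nu\le T$ points independently and uniformly from $V$. The learner's expected loss on them is at least $q\sigma^2\nu/2$.

In hindsight, put a centre on each singleton. In each triple, put one centre on the endpoint that was drawn more often and one midway between the other two points. Let $Z$ be the difference between the counts of the two endpoints. The expected loss on the triple is at most $(2\nu-\E|Z|/2)\sigma^2/4$. Now $\E Z^2=2\nu$ and $\E Z^4\le2\nu+12\nu^2\le16\nu^2$, so H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{\nu/2}$. Thus $\E\opt\le q\sigma^2(\nu/2-\sqrt\nu/12)$, and the expected $(1+\eps)$-regret is at least
\[
q\sigma^2\Big(\frac{\sqrt\nu}{12}-\frac{\eps\nu}2\Big)\ge\frac{q\sigma^2\sqrt\nu}{24}=\Omega\Big(\frac{dk^{1-2/d}}\eps\Big).
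\]
Pad the stream to length $T$ with copies of one of its optimal centres. This neither increases $\opt$ nor decreases the learner's loss. Some realization of the stream attains the bound.
\end{proof}

\section{Proofs of Results from Section~\ref{sec:approx}}\label{app:approx}

\subsection{The Local Learner}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The centres lie in the stated balls by construction. Listing the sites and updating the experts takes time $d\cdot N^{O(1)}$ per round, and each point is passed to \Sample{} at most once. It remains to bound the loss.

\medskip\noindent\emph{Step 1: markers.}
For the analysis only, we maintain in each epoch a set $A\subseteq[k]$ of \emph{open} indices and a \emph{marker} $z_a$ for each $a\in A$. At the start of the epoch, $A=\{1\}$ and $z_1=y_1$. Put
\[
R_a=\|z_a-u_a\|,\qquad D_a=\min_{b\in A\setminus\{a\}}\|u_a-u_b\|,
\]
with $D_a=\infty$ if $|A|=1$. Call $a\in A$ \emph{sharp} if $R_a\le\eps^2D_a$, and \emph{blunt} otherwise. A point $x$ is \emph{informative} if
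\begin{enumerate}
\item[(i)] $\min_{a\in A}\|x-u_a\|>(1+\eps)\dist(x,U)$, or
\item[(ii)] $x$ is a witness for $(z_a,u_a)$ for some blunt $a$.
\end{enumerate}
This state changes only when an informative point $x$ is sampled into the pool. If (i) holds, we open an index $b$ with $\|x-u_b\|=\dist(x,U)$, and we reset \emph{every} marker $z_a$, including $z_b$, to a pool point nearest to $u_a$. Otherwise we take the least $a$ satisfying (ii) and replace $z_a$ by $(1-\eps)z_a+\eps x$. By Lemma~\ref{lem:witness}(a), such a move multiplies $R_a^2$ by at most $1-\eps$. Since $y_a\in P$, we always have $R_a\le r$.

Suppose $x$ opens $b$ and $a$ was already open. Then
\[
\|u_a-u_b\|\ge\|x-u_a\|-\|x-u_b\|>\tfrac\eps2\|x-u_a\|\ge\tfrac\eps2\|x-u_b\| .
\]
So for every two open indices $a\ne b$, the pool contains a point within $2\|u_a-u_b\|/\eps$ of both $u_a$ and $u_b$. After each reset, therefore, $R_a\le2D_a/\eps$ for all $a\in A$. The values $D_a$ are fixed until the next opening, and $(1-\eps)^{s/2}\le\eps^3/2$. So each marker makes at most $s$ moves before it is sharp or is reset again. This has two consequences: every marker is a site, and an epoch has at most $(k-1)+k\cdot ks\le M$ informative samples.

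\medskip\noindent\emph{Step 2: a good expert.}
Fix a block and the state at its start. Let $I$ consist of all sharp indices, together with the blunt indices $b$ such that $\|z_b-u_a\|>\eps R_b$ for every sharp $a$. The set $I$ is nonempty, so $(z_a)_{a\in I}$ is an expert. Define $W=(w_a)_{a\in I}$ by $w_a=u_a$ for sharp $a$ and $w_a=z_a$ for blunt $a$. Then $w_a\in B(y_a,2r)$. We claim that
\begin{align}
(1-8\eps)\|x-w_{a(x)}\|&\le\dist(x,W)&&\text{for every }x,\label{eq:route}\\
\dist(x,W)&\le(1+4\eps)(1+\eps)\dist(x,U)&&\text{for every uninformative }x.\label{eq:cover}
\end{align}

To prove~\eqref{eq:route}, we first check that $\|z_a-w_a\|\le2\eps\|w_a-w_b\|$ for all distinct $a,b\in I$. If $a$ is blunt, the left side is zero. If both are sharp, then $R_a\le\eps^2\|u_a-u_b\|$. If $a$ is sharp and $b$ is blunt, the definition of $I$ gives
\[
D_a\le\|u_a-z_b\|+R_b\le(1+1/\eps)\|w_a-w_b\|,
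\]
and we use $R_a\le\eps^2D_a$. Now let $a=a(x)$, let $w_b$ be nearest to $x$, and assume $a\ne b$. Put $\delta=\|w_a-w_b\|\le2\|x-w_a\|$. Then
\[
\|x-w_a\|\le\|x-z_a\|+2\eps\delta\le\|x-z_b\|+2\eps\delta\le\|x-w_b\|+4\eps\delta,
\]
which gives~\eqref{eq:route}.

For~\eqref{eq:cover}, the failure of (i) gives an open $b$ with $\|x-u_b\|\le(1+\eps)\dist(x,U)$. If $b$ is sharp, then $u_b\in W$ and we are done. If $b$ is blunt, then $\dist(z_b,W)\le\eps R_b$ whether or not $b\in I$. As (ii) fails, Lemma~\ref{lem:witness}(b) gives $\dist(x,W)\le\|x-z_b\|+\eps R_b\le(1+4\eps)\|x-u_b\|$.

\medskip\noindent\emph{Step 3: the loss in one block.}
Let $X'$ be the points of the block, and let $\Lambda(X')$ be the sum of the learner's mean losses on them. Call the block \emph{bad} if informative points contribute more than $\eps\,\ell(W,X')$ to $\ell(W,X')$.

Suppose the block is not bad. Then~\eqref{eq:cover} gives $\ell(W,X')\le(1+O(\eps))\ell(U,X')$. Apply Lemma~\ref{lem:ogd} with $w=w_a$ to the points routed to each $a\in I$, and then use~\eqref{eq:route}. The expert of Step~2 has loss at most $(1+O(\eps))\ell(W,X')+O(kr^2/\eps)$. Every solution $C$ played by an expert satisfies $|\dist(x,C)-\dist(x,Y)|\le2r$, so Lemma~\ref{lem:tree} applies with $\omega_0=4r$. Since $r^2(k+\ln N)/\eps=\eps\theta$,
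\begin{equation}\label{eq:good}
\Lambda(X')\le(1+O(\eps))\ell(U,X')+O(\eps\theta).
\end{equation}

In any block, the mean losses before the last point $x$ add up to less than $\theta$. The loss on $x$ is at most $(\dist(x,U)+3r)^2\le(1+\eps)\ell(U,x)+18r^2/\eps$. So a bad block satisfies
\begin{equation}\label{eq:bad}
\Lambda(X')\le(1+\eps)\ell(U,X')+2\theta .
\end{equation}

\medskip\noindent\emph{Step 4: counting bad blocks.}
Let $\Lambda$ be the sum of the mean losses over the whole stream. It is a bounded function of the samples, and $\E\Lambda$ is the learner's expected loss. There are at most $1+\Lambda/\theta$ blocks and at most $1+\Lambda/(h\theta)$ epochs.

The stream is fixed, so the earlier samples determine the points of a block, its set $W$, and which points are informative. By Lemma~\ref{lem:sample}, the sample from a completed bad block is therefore informative with conditional probability at least $\eps/(200k^2)$. At most one block is incomplete. By Step~1, the expected number of bad blocks is at most
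\[
1+\frac{200k^2}\eps\,M\Big(1+\frac{\E\Lambda}{h\theta}\Big)\le1+\eps h+\frac{\eps\,\E\Lambda}\theta .
\]
Summing~\eqref{eq:good} and~\eqref{eq:bad} over the blocks gives
\[
\E\Lambda\le(1+O(\eps))\ell(U,X)+O(\eps)\,\E\Lambda+O(h\theta).
\]
Rearranging proves the lemma with $G=O(h(k+\ln N)/\eps^2)$.
\end{proof}

\subsection{Scripts}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
From $\beta_i\le\beta_{i-1}(1-\beta_{i-1}/4)$ we get $1/\beta_i\ge1/\beta_{i-1}+1/4$, so $\beta_i\le4/(i+4)$. Also $\beta_i\le e^{-\eps/2}\beta_{i-1}$. For $j\ge1$, use the first bound at $m_{j-1}$ and the second for the next $2^{j-1}$ indices. This gives
\[
2^j\beta_{m_j}\le8\exp(-\eps2^j/4),
\]
which also holds for $j=0$. Taking square roots and summing gives the first claim. The second follows from $r^2<\beta_{m_{J-1}}\le8\exp(-\eps2^J/8)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
The two scripts execute, wait for, or stop at each of their first $i$ instructions together. Until all $i$ have been executed, their anchors coincide. Afterwards the safeguard keeps both within $2\sqrt{\beta_i}$ of the common point $y^{(i)}$.
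\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We write the script with knowledge of $c$. Each time the net grows to a size $g<n$, we do the following. While the anchor $y$ has $\|y-c\|>r$ and some net point $p_v$ is a witness for $(y,c)$, we append the instruction $(g,v)$ and make its move.

All anchors lie in $K$, so $\|p_v-y\|\le1$ and $\|y^{(0)}-c\|^2\le\beta_0$. By Lemma~\ref{lem:witness}(a) and induction,
\[
\|y^{(i)}-c\|^2\le(1-\gamma_i)\beta_{i-1}+\gamma_i\beta_{i-1}/2=\beta_i .
\]
Hence $\|y^{(i)}-y^{(i')}\|\le2\sqrt{\beta_{i'}}$ for $i'<i$, and the safeguard never applies. Since $\beta_m\le r^2$, at most $m$ instructions are appended. We pad the list with copies of $(n,n)$, which are never executed. The resulting script makes exactly the moves described.

Consider a round that starts with $\|y-c\|>r$. Suppose first that $x_t$ joins the net. If $x_t$ is not a witness for $(y,c)$, Lemma~\ref{lem:witness}(b) gives the claim. If it is a witness, then it completes the phase or causes a move, and this happens at most $m+1$ times.

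Suppose now that $x_t$ does not join the net. Then it is within $\tau=\eps r$ of an earlier net point, which by construction is not a witness for $(y,c)$. So
\[
\|x_t-y\|\le\tau+(1+\eps)(\|x_t-c\|+\tau)\le(1+\eps)\|x_t-c\|+3\eps r .
\]
As $r<\|x_t-y\|+\|x_t-c\|$, we conclude that $(1-3\eps)\|x_t-y\|\le(1+4\eps)\|x_t-c\|$.
\end{proof}

\subsection{Combining the Components}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The phases, the nets and the anchor positions depend only on the stream. Fix a phase $X$, and let $e$ be the leaf whose $a$-th script is given by Lemma~\ref{lem:track} for $c_a^*$.

The moves of its anchors cut $X$ into at most $km+1$ intervals. On each interval, let $u_a=c_a^*$ if $\|y_a-c_a^*\|\le r$, and $u_a=y_a$ otherwise. In all but $k(m+1)$ rounds of the phase, $\ell(U,x_t)\le(1+O(\eps))\ell(C^*,x_t)$. In the remaining rounds $\ell(U,x_t)\le1$. Applying Lemma~\ref{lem:local} on each interval, with $Gr^2=1$,
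\[
\E\sum_{t}\lambda_t(e)\le(1+O(\eps))\ell(C^*,X)+O(km),
\]
where $t$ ranges over the phase.

Consider two solutions that may be played in the same round by leaves below a node of depth $j<J$. By Lemmas~\ref{lem:local} and~\ref{lem:close}, their $a$-th centres are within $4\sqrt{\beta_{m_j}}+4r\le\omega_j$ for every $a$, because $r^2<\beta_{m_j}$. So their distances to $x_t$ differ by at most $\omega_j$, and the hypothesis of Lemma~\ref{lem:tree} holds for every outcome of the samples. By Lemma~\ref{lem:beta}, its additive term is
\[
\frac{256k\ln n}\eps\Big(\sum_{j<J}\sqrt{2^j\beta_{m_j}}\Big)^2=O\Big(\frac k\eps\log n\log^2\frac1\eps\Big),
\]
which also bounds $km$. So the expected loss of Algorithm~1 in the phase is at most $(1+O(\eps))\ell(C^*,X)+\Gamma$, where $\Gamma=O(\frac k\eps\log n\log^2\frac1\eps)$.

We have $\ln n\le\sqrt n$, $n-k\ge n/2$ and $\sqrt n\ge(k/(\eps r))^5$. For $\eps$ below an absolute constant, these give $\Gamma\le\eps(n-k)\tau^2/4$. By~\eqref{eq:phase}, $\Gamma\le\eps\,\ell(C^*,X)$ in every complete phase. Only the last phase can be incomplete, so
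\[
\E L_T\le(1+O(\eps))\opt+\Gamma .
\]
Since $1/r$ and $n$ are $(k/\eps)^{O(1)}$, this is the claimed bound.

The tree has $n^{2km}$ leaves, and each takes amortized time $d\cdot N^{O(1)}$ per round, including restarts. Both $n^{2km}$ and $N$ are $\exp(O(\frac k\eps\log^2\frac k\eps))$.
\end{proof}

\subsection{Low Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Scale the box to diameter $1$.

\medskip\noindent\emph{The local learner.}
We change its sites. They are now the pool points together with, for each ordered pair of distinct pool points $p,p'$, a set of $O(\eps^{-4})^d$ grid points that covers $B(p,2\|p-p'\|)$ to within $\eps^4\|p-p'\|/4$. The number of experts is then at most $N=(k/\eps)^{O(kd)}$, and we use this $N$ in $\theta$ and in the learning rate.

Only the move of a marker in Step~1 of the proof of Lemma~\ref{lem:local} changes. Suppose a blunt marker $z_a$ is at a pool point and a witness $x$ for $(z_a,u_a)$ is sampled. By Lemma~\ref{lem:witness}(a), the grid for the pair $(z_a,x)$ has a point within
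\[
\eps^4\|x-z_a\|/4\le\eps^3R_a/2\le\min\{\eps^2D_a,\,r\}
\]
of $u_a$. We move the marker there, and it becomes sharp. So blunt markers are always pool points, every marker is a site, and an epoch still has at most $M$ informative samples. The rest of the proof is unchanged and gives $G=d(k/\eps)^{O(1)}$. As before, take $G\ge4k$ and $r=G^{-1/2}$.

\medskip\noindent\emph{The tree.}
The box has $2^{jd}$ dyadic cells of level $j$, each of diameter $2^{-j}$. Let $J'$ be the least integer with $2^{-J'}\le r$. There is one leaf, at depth $J'+1$, for each multiset of $k$ cells of level $J'$. It runs $\Local(Y,r)$ on the whole stream, where $Y$ lists the midpoints of these cells. Its ancestor at depth $j\le J'$ is the set of level-$j$ cells that meet $Y$. The leaf whose cells contain the centres of $C^*$ has expected loss at most $(1+O(\eps))\opt+1$.

Anchor sets below a node of depth $j$ are within Hausdorff distance $2^{-j}$. So we may take $\omega_j=9\cdot2^{-j}\ge2^{-j}+4r$. For $j<J'$, a child is a set of at most $k$ cells chosen from at most $\min\{2^{(j+1)d},k2^d\}$ subcells. Hence we may take $\ln N_j=\min\{2^{(j+1)d},2kd\}$. At depth $J'$ only the multiplicities remain to be chosen, so $N_{J'}=2^k$ suffices, and $\omega_{J'}\sqrt{\ln N_{J'}}\le9r\sqrt k=O(1)$. Splitting the other depths according to whether $2^{(j+1)d}\le k$,
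\[
\sum_{j\le J'}\omega_j\sqrt{\ln N_j}=O\Big(1+\sum_{i\ge1:\ 2^{id}\le k}2^{i(d/2-1)}+k^{-1/d}\sqrt{kd}\Big).
\]
This is $O(1)$ for $d=1$, $O(\log 2k)$ for $d=2$, and $O(\sqrt d\,k^{1/2-1/d})$ for $d\ge3$. Apply Lemma~\ref{lem:tree} and multiply the additive term by $\Delta^2=d$ to undo the scaling. There are at most $(2/r)^{kd}=(dk/\eps)^{O(kd)}$ leaves, which gives the runtime.
\end{proof}

\end{document}
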